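# A SHORT PROOF OF THE VALIDITY OF THE DUAL ALGORITHM FOR THE MINIMUM-NORM POINT IN A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual algorithm of Fujishige and Zhan finds the minimum-norm point in the convex hull of a finite set. It starts from a separating supporting-hyperplane whose normal points toward the polytope and away from the origin. We give a short, complete proof that, in exact arithmetic, the algorithm is well defined and stops at the minimum-norm point in finitely many steps, with arbitrary tie-breaking and no nondegeneracy assumption. The proof keeps Wolfe's descent principle and derives the descent from the signs of one affine function. It uses no affine independence, matrix factorization or perturbation.

## 1. Introduction

S. Fujishige and P. Zhan [4] proposed a dual algorithm for the problem

$$\text{Minimize } \|x\| \quad\text{subject to } x\in\operatorname{conv}P, \tag{1.1}$$

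where $P$ is a set of $m\ge1$ points in $\mathbf R^n$. The algorithm combines rotations of a separating hyperplane with the minor cycles of P. Wolfe's primal algorithm [8]. Their main theorem [4, Theorem 3.3] states that it terminates.

The principle behind termination is Wolfe's: the norm decreases in every major cycle, so no working set can start two major cycles. The work lies in showing that the decrease is strict. One must show that the rotation selects an improving point, and that the current point can then move a positive distance without leaving the convex hull of the working set.

In [4] the selected point is described by perturbing the rotation parameter, and the positive step length is taken for granted. The positive step length is also stated without proof in the outlines of Wolfe's argument by D. Chakrabarty, P. Jain and P. Kothari [1] and by J. A. De Loera, J. Haddock and L. Rademacher [2]. For nonnegative least squares, C. L. Lawson and R. J. Hanson [6, Lemma 23.17] prove the corresponding fact by triangularizing a matrix of full column rank. A variant credited to U. Betke (see [5]) avoids the question by adding a line search to the algorithm. The usual treatments of Wolfe's algorithm also maintain affine independence of the working set (see [2], [3], [8]).

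We obtain both facts from the function $h(x)=X^\top(X-x)$, where $X$ is the current point. This function vanishes on the working set, and the rotation selects a point $p$ with $h(p)>0$. If the next target $Y$ has coefficient $t$ on $p$, then

$$t\,h(p)=\|X-Y\|^2. \tag{1.2}$$

This identity shows that the step has positive length, and it holds for every affine representation of $Y$. No independence or rank invariant is therefore needed.

The simplification lies within Wolfe's scheme and is not a new principle of termination. Lemma 3.2 is an affine counterpart of the lemma of Lawson and Hanson, and a related use of orthogonality appears in [1, Lemma 2]. The outlines just cited are about as short as our proof, but they omit the step that (1.2) supplies.

Section 2 states the algorithm, and Section 3 contains the whole proof. Section 4, which the proof does not use, treats the distance of the hyperplane and its initial choice.

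## 2. The Dual Algorithm for the Minimum-Norm Point Problem

We write $\operatorname{aff}$, $\operatorname{conv}$ and $\operatorname{ri}$ for the affine hull, the convex hull and the relative interior. For nonempty $Q\subseteq P$, let $Y(Q)$ be the minimum-norm point of $\operatorname{aff}Q$.

A hyperplane $a^\top x=b$ is *separating* if $a^\top x\ge b\ge0$ for all $x\in P$, or $a^\top x\le b\le0$ for all $x\in P$. Only the first alternative can occur when $b>0$. We denote by $\mathrm H(X)$ the equation $X^\top x=\|X\|^2$, and we count the trivial equation $\mathrm H(0)$ as separating.

The following is the algorithm of [4], with $X$ in place of $X_0$.

**The Dual Algorithm**

**Input:** The set $P$, a hyperplane $C^\top x=d$ with $\|C\|=1$ and $C^\top x\ge d\ge0$ on $P$, and a point $X\in P$ on this hyperplane.

**Output:** The minimum-norm point $X$ of $\operatorname{conv}P$.

**Step 0:** Set $Q:=\{X\}$.

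**Step 1:** Stop if $\mathrm H(X)$ is separating. Otherwise let $\hat\lambda$ be the largest $\lambda\in[0,1]$ such that

$$\pi(\lambda):\quad \big((1-\lambda)C+\lambda X\big)^\top(x-X)=0 \tag{2.1}$$

is separating. Among the points of $P$ on $\pi(\hat\lambda)$, choose any $p$ minimizing $X^\top p$, and add it to $Q$. Replace $C$ by the unit vector in the direction of $(1-\hat\lambda)C+\hat\lambda X$, and set $d:=C^\top X$.

**Step 2:** Compute $Y:=Y(Q)$. If $Y\in\operatorname{ri}\operatorname{conv}Q$, set $X:=Y$ and return to Step 1. If not, proceed to Step 3.

**Step 3:** Let $Z$ be the last point of $\operatorname{conv}Q$ on the segment from $X$ to $Y$. Keep in $Q$ only the points on the minimal face of $\operatorname{conv}Q$ containing $Z$. Set $X:=Z$ and return to Step 2.

(End)

We use two standard facts about faces [7, Theorems 18.2 and 18.3]. A point of $\operatorname{conv}Q$ lies in the relative interior of its minimal face, and a face of $\operatorname{conv}Q$ is the convex hull of the points of $Q$ on it.

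## 3. The Validity of the Dual Algorithm

The point $Y=Y(Q)$ is the orthogonal projection of the origin onto $\operatorname{aff}Q$, so

$$Y^\top(x-Y)=0,\qquad \|x\|^2=\|Y\|^2+\|x-Y\|^2\qquad(x\in\operatorname{aff}Q). \tag{3.1}$$

Three properties can be read off from the steps.

**(a)** The point $X$ stays in $\operatorname{conv}Q$ and changes only by moving along the segment toward $Y(Q)$. By (3.1), every change of $X$ strictly decreases $\|X\|$.

**(b)** Step 3 shrinks $Q$. Indeed, if $Z$ were in $\operatorname{ri}\operatorname{conv}Q$, it would differ from $Y$ and could be moved further toward $Y$. So its minimal face is proper.

**(c)** On entering Step 1 we have $X=Y(Q)\in\operatorname{ri}\operatorname{conv}Q$.

At a given entry to Step 1, put

$$h(x)=X^\top(X-x).$$

By (c) and (3.1), $h=0$ on $Q$. The algorithm stops exactly when $h\le0$ on $P$.

**Lemma 3.1:** *Whenever the algorithm enters Step 1 and does not stop, that step is well defined and selects a point $p$ with $h(p)>0$.*

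(Proof) We show along the way that the condition

$$C^\top x\ge d\ge0\ \text{ on }P,\qquad C^\top x=d\ \text{ on }Q \tag{3.2}$$

is preserved. It holds after Step 0, and Steps 2 and 3 can only delete points from $Q$. Assume it on entering Step 1. Then $d=C^\top X$ by (a), and $s(x)=C^\top(x-X)$ is nonnegative on $P$ and zero on $Q$.

The hyperplane $\pi(0)$ is separating. For $\lambda>0$, the constant term $(1-\lambda)d+\lambda\|X\|^2$ of $\pi(\lambda)$ is positive, because $X\ne0$. In particular its normal is nonzero. Thus $\pi(\lambda)$ is separating exactly when $(1-\lambda)s\ge\lambda h$ on $P$. Only points with $h>0$ can violate this inequality, and such points exist. Hence

$$\hat\lambda=\min\Big\{\frac{s(q)}{s(q)+h(q)}\ \Big|\ q\in P,\ h(q)>0\Big\}.$$

A point attaining this minimum lies on $\pi(\hat\lambda)$. Since $p$ maximizes $h$ among the points of $P$ on $\pi(\hat\lambda)$, we get $h(p)>0$. Finally, $\pi(\hat\lambda)$ contains $p$, and it contains $Q$ because $s=h=0$ there. So (3.2) holds again. □

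**Lemma 3.2:** *Let $X=Y(Q)\in\operatorname{ri}\operatorname{conv}Q$, $h(p)>0$ and $Y=Y(Q\cup\{p\})$. Then $Y\neq X$, and $(1-\varepsilon)X+\varepsilon Y\in\operatorname{conv}(Q\cup\{p\})$ for all small $\varepsilon>0$.*

(Proof) We have $Y\ne X$, since $Y^\top(p-Y)=0$ while $X^\top(p-X)<0$. Write $Y=tp+\sum_{q\in Q}v_q\,q$ as an affine combination, in any way. Applying the affine function $h$ and then (3.1) gives

$$t\,h(p)=h(Y)=X^\top(X-Y)=\|X-Y\|^2,$$

so $t>0$. As a relative interior point, $X$ is a convex combination of $Q$ with all weights positive (extend the segment from the centroid of $Q$ slightly beyond $X$). For small $\varepsilon>0$, all the weights of $(1-\varepsilon)X+\varepsilon Y$ on $Q\cup\{p\}$ are therefore positive. □

**Theorem 3.3:** *For every input as in Section 2 and every way of breaking ties, the dual algorithm stops after finitely many steps, and its output is the minimum-norm point of $\operatorname{conv}P$.*

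(Proof) Suppose that the algorithm enters Step 1 and does not stop. By Lemmas 3.1 and 3.2, the next assignment to $X$, whether in Step 2 or in Step 3, changes $X$. By (b) the algorithm returns to Step 1, and by (a) it does so with a smaller $\|X\|$. By (c), $Q$ determines $X$ on entering Step 1, so no $Q$ occurs there twice. Hence the algorithm stops within $2^m-1$ entries to Step 1.

At the stop, $X\in\operatorname{conv}P$ and $h\le0$ on $\operatorname{conv}P$. Every $x\ne X$ in $\operatorname{conv}P$ then satisfies

$$\|x\|^2=\|X\|^2-2h(x)+\|x-X\|^2>\|X\|^2. \qquad □$$

It should be noted that $\|Y\|<\|X\|$ alone would not give $\|Z\|<\|X\|$. For $X=(0,1)$, $Q=\{X\}$ and $p=(1,2)$, the point $Y=(-\frac12,\frac12)$ is shorter than $X$, yet $Z=X$. Here $h(p)<0$, which Lemma 3.1 excludes.

## 4. The Separating Supporting-Hyperplanes

For completeness we recover the monotonicity statement [4, Lemma 3.1]. By (3.2), $d$ is the distance of the current hyperplane from the origin. It can change only in Step 1, and only when $\hat\lambda>0$.

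**Proposition 4.1:** *If $\hat\lambda>0$, Step 1 strictly increases $d$.*

(Proof) We have $d=C^\top X<\|X\|$, since equality would make $\mathrm H(X)$ the current hyperplane and the algorithm would have stopped. By the triangle inequality, the new distance is

$$\frac{(1-\hat\lambda)d+\hat\lambda\|X\|^2}{\|(1-\hat\lambda)C+\hat\lambda X\|}\ \ge\ \frac{(1-\hat\lambda)d+\hat\lambda\|X\|^2}{(1-\hat\lambda)+\hat\lambda\|X\|}\ >\ d. \qquad □$$

Every separating hyperplane meets the segment from the origin to the output $X$. So if $X\neq0$, then $\mathrm H(X)$ is a farthest separating hyperplane.

Every separating supporting-hyperplane can be written as our input requires, after changing the sign of its equation if necessary. This orientation is implicit in [4], where $d$ serves as the lower bound on the minimum norm, and it cannot be dropped. For $P=\{(1,1),(0,1)\}$, $X=(1,1)$, $C=(0,-1)$ and $d=-1$, the hyperplane would turn to $x_1=x_2$, and Step 1 would select $X$ itself forever.

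If no initial hyperplane is available, the lifting of [4, Section 4] applies. Replace $P$ by $P\times\{1\}$ and start from $x_{n+1}=1$. Then $s$ vanishes on all the lifted points, $\hat\lambda$ is always zero, and Step 1 becomes Wolfe's selection rule. Since $\|(x,1)\|^2=\|x\|^2+1$, Theorem 3.3 then solves (1.1) for every nonempty finite set $P$.
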